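# Burn-in Time of the One-Dimensional Ising Model under the Skew Detailed Balance Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long the irreversible Glauber dynamics of Sakai and Hukushima must run before the whole spin configuration is in equilibrium. We consider the ferromagnetic Ising ring of $N\to\infty$ spins, at fixed temperature and fixed irreversibility parameter $0<\delta\le1$. Each of their three types of transition probability is proved to have a cutoff in total variation, at a time computed up to $O(\log\log N)$. From the ordered state, this time is shorter than that of the reversible dynamics by the factors $1+\delta^2$, $\min(1+\delta e^{2\beta J},2)$ and $2$ for the SH$_1$, SH$_2$ and TCV types, respectively. The gain stops at $2$ because of the two-spin correlation. From the worst initial state there is no gain at leading order.

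**Keywords:** Markov chain Monte Carlo, Ising model, skew detailed balance, mixing time, cutoff

## 1. Introduction

A Markov chain Monte Carlo simulation has two costs. The chain must first forget its initial state, and it must then run for many autocorrelation times. Both costs can sometimes be lowered by lifting [1, 2], in which an extra variable keeps the chain moving in one direction. Turitsyn, Chertkov and Vucelja [3] formulated this for spin systems through the skew detailed balance condition (SDBC).

Sakai and Hukushima [4] applied SDBC to the Ising ring, with three rules for reversing the direction, called the SH$_1$, SH$_2$ and TCV types. In Glauber's reversible dynamics [5], the magnetization decays at the rate $1-\gamma$, where $\gamma=\tanh2\beta J$. They obtained the rate $(1+\delta^2)(1-\gamma)$ for the SH$_1$ type and, by a decoupling approximation, $1-\gamma+\delta\sqrt{1-\gamma^2}$ for the SH$_2$ type. The second gain is unbounded as the temperature falls. Their simulations, started with all spins up, show an even faster decay for the TCV type.

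Let us ask whether the burn-in period of these simulations shrinks in the same proportion. It is measured by the mixing time $t_{\rm mix}$, at which the total variation distance from equilibrium falls to a fixed level in $(0,1)$. A cutoff occurs if the leading term of $t_{\rm mix}$ does not depend on the level.

For the reversible dynamics, Lubetzky and Sly proved a cutoff at $\log N/2(1-\gamma)$, both from the worst state and from the ordered state [6, 7]. They also found faster initial conditions, such as the uniform distribution, from which half that time suffices [7]. For lifted spin dynamics, the rigorous results known to us concern other quantities: the scaling limit of the mean-field magnetization [8], asymptotic variances [9, 10], and general bounds on $L^2$ relaxation times [11]. A cutoff is known for another irreversible sampler, the systematic scan, in the mean-field Potts model [12]. The methods of [6, 7] use the locality of the updates, which SDBC destroys by coupling every spin to one direction variable.

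In this paper, we prove a cutoff for all three types and find its location, from the ordered state and from the worst state. The use of short rings and hypercontractivity is taken from [6]. For the TCV type, we use Yau's relative entropy method [13] with a hierarchy of marginal entropies, in the spirit of Lacker [14].

Section 2 collects estimates for the Glauber dynamics in a time-dependent field. In §3 we state the result, find the effective field produced by SDBC, and prove the lower bounds. The upper bounds are proved in §4, and §5 discusses the outcome.

## 2. Reversible Glauber Dynamics

### 2.1 Model and notation

Let $\pi$ be the Gibbs distribution of the Hamiltonian $-J\sum_j\sigma_j\sigma_{j+1}$ on a ring of $N$ sites, with $0<\beta J<\infty$. Put $g=1-\gamma$ and $\theta=\tanh\beta J$. Let $\sigma^j$ be $\sigma$ with spin $j$ flipped, and let $\nabla_jf(\sigma)=f(\sigma^j)-f(\sigma)$. With the time constant set to one, define
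$$
w_j=\tfrac12\left[1-\tfrac\gamma2\sigma_j(\sigma_{j-1}+\sigma_{j+1})\right],\qquad G=\sum_jw_j\nabla_j,\qquad B=-\sum_j\sigma_jw_j\nabla_j .
$$
For $|h|\le1$, the generator $G+hB$ flips $\sigma_j$ at the rate $w_j(1-h\sigma_j)$. We call $h$ the field. The observables $m=N^{-1}\sum_j\sigma_j$ and $a=1-\gamma N^{-1}\sum_j\sigma_j\sigma_{j+1}\in[g,2]$ satisfy
$$
Gm=-gm,\qquad Bm=a. \tag{2.1}
$$

Constants $C,c>0$ depend only on $\gamma$ and $\delta$, and $N$ is large. We write $X\lesssim X'$ or $X=\tilde O(X')$ for a bound that holds up to a factor $(\log N)^C$. A quantity is *negligible* if it is smaller than every power of $1/N$, and *w.h.p.* means outside an event of negligible probability. All bounds are uniform in the initial state and in $t\le g^{-1}\log N$. We set
$$
L=\lceil\log^2N\rceil,\qquad \ell=L^2 .
$$

Four standard facts will be used.

**(A)** A compensated jump martingale with jumps $\tilde O(1/N)$, occurring at total rate $O(N)$, stays $\tilde O(N^{-1/2})$ w.h.p. This is the exponential martingale inequality.

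**(B)** Generate the flips by independent rate-2 Poisson clocks, one per site, with a uniform random number at each tick. Influence crosses $n$ given sites only if their clocks tick in order, which has probability at most $(2t)^n/n!$. Hence w.h.p. it nowhere travels a distance $L$.

**(C)** On rings, and on intervals with any boundary spins, the logarithmic Sobolev inequality ${\rm Ent}_\pi(f)\le C\sum_j\pi[(\nabla_j\sqrt f)^2]$ holds uniformly in the length ([15]; [6, §2.3]). Consequently $e^{sG}$ is a contraction from $L^p(\pi)$ to $L^{p'}(\pi)$ when $p>1$ and $p'-1\le(p-1)e^{cs}$ [16].

**(D)** The relative entropy satisfies $\vartheta\mu(f)\le H(\mu|\nu)+\log\nu(e^{\vartheta f})$ for $\vartheta>0$. In particular,
$$
H(\mu|q)\le(1+\vartheta^{-1})H(\mu|\nu)+\vartheta^{-1}\log\nu[(\nu/q)^\vartheta]. \tag{2.2}
$$

### 2.2 Response to a time-dependent field

Fix a deterministic field with
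$$
|\bar h(t)|\le\min(1,Ce^{-gt}). \tag{2.3}
$$
Let $P_{s,t}$ be its propagator and $\bar\nu_t$ the law at time $t$ from a configuration $x$.

Couple two copies so that they flip together whenever possible. The up and down rates at a site add up to at least $1-\gamma|\bar h|$. Flipping a neighbor changes either rate by at most $\gamma(1+|\bar h|)/2$. The disagreement probabilities therefore obey
$$
\dot d_i\le-(1-\gamma|\bar h|)d_i+\tfrac\gamma2(1+|\bar h|)(d_{i-1}+d_{i+1}).
$$
With $D_j(f)=\max|\nabla_jf|$ and $\tau=t-s$, this gives
$$
D_j(P_{s,t}f)\le Ce^{-g\tau}\sum_i\omega(i-j)D_i(f). \tag{2.4}
$$
Here $\omega$ is the law of a simple random walk after a Poisson number of steps, with mean at most $\gamma\tau+C$.

For a second field $h$, put
$$
Y(t)=\int_0^t(h-\bar h)\,ds .
$$
An *average of range $r\ge1$* is a function $F=N^{-1}\sum_vf_v$, where $|f_v|\le1$ and $f_v$ depends only on the spins within distance $r$ of $v$.

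**Lemma 1.** *Let the spins evolve from $x$ in a field $|h|\le1$, which may depend on the past. If $F$ is an average of range $r\lesssim1$, then w.h.p., for all $t$,*
$$
|F(\sigma_t)-\bar\nu_t(F)|\le Cr^2\max_{s\le t}|Y(s)|+\tilde O(N^{-1/2}).
$$

*Proof.* Fix $t$ and let $F_s=P_{s,t}F$. By (2.4), $D_j(F_s)\le Cre^{-g\tau}/N$. Apply $D_i(\nabla_jf)\le2\sqrt{D_i(f)D_j(f)}$ to each $P_{s,t}f_v$, and use $\sum_i\sqrt{\omega(i)}\le C\sqrt{1+\tau}$. The result is
$$
\sum_iD_i(\nabla_jF_s)\le Cr^2(1+\tau)e^{-g\tau}/N .
$$
Thus, for $A,A'\in\{G,B\}$, both $ND_i(AF_s)$ and $|A'AF_s|$ are at most $Cr^2(1+\tau)e^{-g\tau}$.

The process $(F_s-Y(s)BF_s)(\sigma_s)$ starts at $\bar\nu_t(F)$ and ends at $F(\sigma_t)+O(r|Y(t)|)$. Its drift is
$$
-Y(s)\left[(G+hB)B-B(G+\bar hB)\right]F_s ,
$$
whose integral is at most $Cr^2\max|Y|$ in absolute value. Its martingale part is covered by (A). Finally, take a union bound over a time grid of mesh $1/N$. W.h.p. only $\tilde O(1)$ spins flip between neighboring grid points. ∎

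### 2.3 Relaxation on a short ring

A *short ring* has $n\in[\ell,2\ell]$ sites and Gibbs distribution $\pi_n$. Measures are row vectors, and $\|\cdot\|_p$ denotes the $L^p(\pi_n)$ norm of the density. Let $\nu_t^h$ be the law in a deterministic field $h$ from a given configuration.

**Lemma 2.** *Assume (2.3) and $\max|Y|\lesssim N^{-1/2}$. Then*
$$
\|\nu_t^h-\nu_t^{\bar h}e^{Y(t)B}\|_1\lesssim\int_0^t|Y|\,ds, \tag{2.5}
$$
*and for $t\ge C\log\log N$,*
$$
\|\nu_t^h-\pi_n\|_2\lesssim e^{-gt}+N^{-1/2}. \tag{2.6}
$$
*If all spins are initially up and $|\bar h(t)|\le Ce^{-\rho t}$ with $\rho\le2g$, then for the same times*
$$
\|\nu_t^h-\pi_n\|_2\lesssim e^{-\rho t}+|\nu_t^{\bar h}(m)|+N^{-1/2}. \tag{2.7}
$$

*Proof.* The operators $G$ and $B$ have norm $O(\ell)$ for every $p$. The signed measure $\phi_t=\nu_t^he^{-Y(t)B}$ has mass one and solves
$$
\dot\phi=\phi\,(G+\bar hB+E_t),\qquad E_t=e^{YB}Ge^{-YB}-G,\qquad\|E_t\|\lesssim|Y(t)| .
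$$
Markov propagators contract $\|\cdot\|_1$, so Duhamel's formula gives (2.5).

Choose $s_0=C\log\ell$ so that the integral of $\|\bar hB+E_t\|$ after $s_0$ is at most one. Every probability density is at most $e^{C\ell}$, so $\|\phi_{s_0}\|_{1+1/\ell}\le C$. Expand $\phi_t$ in the Dyson series around $G$ and apply (C) to each factor $e^{sG}$. This yields $\|\phi_t\|_2\le C$ for $t\ge s_1=s_0+C\log\ell$. After $s_1$, the forcing term therefore satisfies
$$
\|\phi(\bar hB+E_t)\|_2\lesssim|\bar h|+N^{-1/2}.
$$

The self-adjoint operator $G$ does not raise the degree of a product of distinct spins [5]. Its diagonal block in degree $d$ is $-d$ plus a nonnegative matrix with row sums at most $\gamma d$. The eigenvalues of that block are thus at most $-dg$. In particular the gap is $g$, and Duhamel's formula from $s_1$ gives (2.6).

For the ordered start, $\phi_t$ is translation invariant. The only invariant functions of degree at most one are combinations of $1$ and $m$, so $G\le-2g$ on the invariant functions orthogonal to these two. Apply Duhamel's formula on that subspace, and bound the component along $m$ by (2.5). This gives (2.7). ∎

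## 3. Irreversible Glauber Dynamics

### 3.1 Transition probabilities and mixing times

The dynamics of [4] has an additional spin $\varepsilon=\pm1$ and the generator
$$
\mathcal L=G+\delta\varepsilon B+\lambda\nabla_\varepsilon,\qquad\lambda=\tfrac N2\,(k+\delta g\varepsilon m), \tag{3.1}
$$
where $\nabla_\varepsilon$ flips $\varepsilon$. Its stationary distribution is $\tilde\pi(\sigma,\varepsilon)=\pi(\sigma)/2$. The three choices of $k$ are listed below, together with a rate $\rho_m$.

| Type | $k$ | $\rho_m$ |
|---|---|---|
| SH$_1$ | $a$ | $(1+\delta^2)g$ |
| SH$_2$ | $\delta g$ | $g+\delta\sqrt{1-\gamma^2}$ |
| TCV | $\delta g\lvert m\rvert$ | $\infty$ |

**Theorem.** *Fix $0<\gamma<1$, $0<\delta\le1$, one of the three types, and a total variation level in $(0,1)$. As $N\to\infty$, the mixing time from the state with all spins up, with either value of $\varepsilon$, is*
$$
t_{\rm mix}^{+}=\frac{\log N}{2\min(\rho_m,2g)}+O(\log\log N).
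$$
*The maximum of the mixing time over all initial states is*
$$
t_{\rm mix}^{\rm worst}=\frac{\log N}{2g}+O(\log\log N).
$$

The spins feel the random field $h=\delta\varepsilon$. For each initial configuration $x$, we first construct a deterministic field $\bar h$ that satisfies (2.3) and
$$
\max_t|Y(t)|\lesssim N^{-1/2}\quad\text{w.h.p.} \tag{3.2}
$$
We write $\bar m=\bar\nu_t(m)$ and $\bar a=\bar\nu_t(a)$.

### 3.2 Effective field in the SH$_1$ and SH$_2$ types

In these types $k=k(a)\ge\delta g$. Define $\bar\nu_t$ by the closed differential equation
$$
\frac{d}{dt}\bar\nu_t=\bar\nu_t(G+\bar hB),\qquad\bar h=-\frac{\delta^2g\,\bar m}{k(\bar a)} .
$$
Then $|\bar h|\le|\bar m|$. By (2.1), $d\bar m/dt=-R(\bar a)\bar m$, where $R(a)=g(1+\delta^2a/k(a))\ge g$. Hence (2.3) holds.

Duhamel's formula and (2.4) in zero field give $|\bar a-\pi(a)|\le C(1+t)e^{-gt}$. Also, $\pi(a)=\sqrt{1-\gamma^2}$ up to a negligible error. For the ordered start, it follows that
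$$
ce^{-\rho_mt}\le\bar m(t)\le Ce^{-\rho_mt}. \tag{3.3}
$$

To prove (3.2), let $\psi$ be $1$ or $a$. We have
$$
\mathcal L\frac{\varepsilon\psi}{Nk}=-\psi\left(\varepsilon+\frac{\delta gm}{k}\right)+O(1/N).
$$
By (A), $\int_0^t\psi\,(\delta\varepsilon+\delta^2gm/k)\,ds=\tilde O(N^{-1/2})$ for all $t$, w.h.p.

The choice $\psi=a$, with (2.1), gives $m(t)=m(0)-\int_0^tR(a)m\,ds+\tilde O(N^{-1/2})$. Subtracting the equation for $\bar m$ and varying constants, we find
$$
|m-\bar m|(t)\le C\int_0^te^{-g(t-s)}e^{-gs}|a-\bar a|\,ds+\tilde O(N^{-1/2}).
$$
The choice $\psi=1$ now gives
$$
|Y(t)|\le C\int_0^te^{-gs}|a-\bar a|\,ds+\tilde O(N^{-1/2}).
$$
Bound $|a-\bar a|$ by Lemma 1 with $r=1$. Since $e^{-gs}$ is integrable, Gronwall's inequality proves (3.2).

### 3.3 Effective field in the TCV type

By symmetry, assume $m(x)\ge0$. Let $\bar h=-\delta$ until the first zero $t_*$ of $\bar m$, and let $\bar h=0$ afterwards. Before $t_*$ we have $d\bar m/dt\le-\delta g$, so $t_*\le m(x)/\delta g$. After $t_*$ we have $\bar m=0$. The pathwise statements in this subsection hold w.h.p.

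Put $b=LN^{-1/2}$. Let $t_1$ be the smaller of $t_*$ and the first time at which $m\le b$. Before $t_1$, the value $\varepsilon=-1$ cannot flip. If $m(x)>b$, an initial value $\varepsilon=+1$ flips within time $L/Nm(x)$, because $m$ stays above $m(x)/2$ during that time. Thus either $t_1=0$, or
$$
|Y|\le\frac{2L}{Nm(x)}\le2N^{-1/2}\quad\text{on }[0,t_1]. \tag{3.4}
$$
Lemma 1 gives $\bar m(t_1)\lesssim N^{-1/2}$, and hence $t_*-t_1\lesssim N^{-1/2}$. Therefore $|Y|\lesssim N^{-1/2}$ on $[0,t_*]$. By Lemma 1 again, $|m|\lesssim N^{-1/2}$ on $[t_1,t_*]$.

While $\varepsilon m>b$, the spin $\varepsilon$ flips at a rate of at least $\delta gLN^{1/2}$. This situation therefore never lasts for a time $N^{-1/2}$. While $\varepsilon m<0$, the spin $\varepsilon$ cannot flip and $m$ drifts towards zero. Together with (A), this shows that $|m|\lesssim N^{-1/2}$ for all $t\ge t_1$.

Now use the two consequences of (2.1),
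$$
\mathcal L\frac ma=\delta\varepsilon+O(|m|+1/N),\qquad\mathcal L\frac{m^2}{2a}=\delta\varepsilon m+O(m^2+1/N).
$$
The first, with (A), extends (3.2) beyond $t_*$. The second gives
$$
N\left|\int_{t'}^t\mathbb E[\varepsilon m]\,ds\right|\lesssim1\qquad(t_*\le t'\le t). \tag{3.5}
$$

For later use, let $t_0=t_*+\tilde O(N^{-1/2})$ with $t_0\ge t_*$. Then
$$
\int_0^{t_0}|Y|\,ds\lesssim\frac1N\quad\text{w.h.p.},\qquad\mathbb E\int_0^{t_0}\lambda\,ds\lesssim1. \tag{3.6}
$$
Indeed, on $[0,t_1]$ we have (3.4), $t_1\le m(x)/\delta g$, and at most one flip of $\varepsilon$. The remaining interval has length $\tilde O(N^{-1/2})$, and on it $|Y|\lesssim N^{-1/2}$ and $\lambda\lesssim N^{1/2}$.

### 3.4 Lower bounds from the magnetization and the two-spin correlation

Let $F$ be an average of range $r\lesssim1$. By Lemma 1 and (3.2), $F(\sigma_t)=\bar\nu_t(F)+\tilde O(N^{-1/2})$ w.h.p. Under $\pi$, its variance is $\tilde O(1/N)$, since correlations decay exponentially. To prove $t_{\rm mix}\ge\log N/2\rho-C\log\log N$, it therefore suffices to find, for each large $t\le\log N/2\rho$, such an $F$ with
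$$
|\bar\nu_t(F)-\pi(F)|\gtrsim e^{-\rho t}. \tag{3.7}
$$

For the worst case, let $x_j=1$ for $1\le j\le N/2$ and $x_j=-1$ otherwise. Then $|m(x)|\le1/N$, so $\int|\bar h|=O(1/N)$. The function $F=N^{-1}\sum_j\sigma_j\sin(2\pi j/N)$ has $F(x)\ge c$ and is an eigenfunction of $G$ with eigenvalue $-g+O(N^{-2})$. This gives (3.7) with $\rho=g$.

For the ordered start with $\rho_m\le2g$, take $F=m$ and use (3.3).

It remains to treat the ordered start with $\rho_m>2g$. We must show that the field cannot cancel the slow part of the two-spin correlation.

We may pass to the infinite chain. Indeed, in a given field, local expectations on rings of $N$ and $N+1$ sites differ by $O(e^{-cN})$, by (B). By (2.4), changing the field changes them by at most $C\int|h-h'|$. Gronwall's inequality in the SH types, and the bound $d\bar m/dt\le-\delta g$ in the TCV type, then show that the effective dynamics has a limit as $N\to\infty$, with negligible error. In the limit, $|\bar h|+|\bar m|\le Ce^{-\rho_1t}$ for some $\rho_1>2g$.

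Let $c_r(t)={\rm Cov}_t(\sigma_0,\sigma_r)-\theta^r$, with the covariance taken under $\bar\nu_t$. Then $c_0=-\bar m^2$ and $c_r(0)=-\theta^r$. Since $\gamma(\theta+\theta^{-1})=2$, we have for $r\ge1$
$$
\dot c_r=-2c_r+\gamma(c_{r-1}+c_{r+1})+\bar h\chi_r,\qquad\chi_r=-\gamma\,{\rm Cov}_t\big(\sigma_0(\sigma_{-1}+\sigma_1),\sigma_r\big).
$$
From a deterministic start,
$$
{\rm Cov}_t(f,f')=\int_0^t\bar\nu_s\Big[\sum_jw_j(1-\bar h\sigma_j)\,\nabla_jP_{s,t}f\;\nabla_jP_{s,t}f'\Big]ds .
$$
Insert (2.4) and use $\sum_i\omega(i)\theta^{-i}\le Ce^{g\tau}$. This yields
$$
\sum_{r\ge1}\theta^{-r}\big(|{\rm Cov}_t(\sigma_0,\sigma_r)|+|\chi_r|\big)\le Ct. \tag{3.8}
$$

Put $\kappa_0=-\log\theta$. For $|{\rm Re}\,\kappa|<\kappa_0$, the transform $\hat c(\kappa,t)=\sum_{r\ge1}c_r\sinh\kappa r$ obeys
$$
\partial_t\hat c=-2(1-\gamma\cosh\kappa)\hat c+U,\qquad U=-\gamma\bar m^2\sinh\kappa+\bar h\sum_{r\ge1}\chi_r\sinh\kappa r .
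$$
By (3.8), $|U|\le C(1+t)e^{-\rho_1t}$ throughout the strip. Choose a small $\kappa_1>0$ with $2(1-\gamma\cos\kappa_1)<\rho_1$. In the rectangle $|{\rm Re}\,\kappa|<\kappa_0$, $|{\rm Im}\,\kappa|<\kappa_1$, we obtain
$$
\hat c(\kappa,t)=e^{-2(1-\gamma\cosh\kappa)t}\left[A(\kappa)+O(e^{-ct})\right],
$$
$$
A(\kappa)=-\sum_{r\ge1}\theta^r\sinh\kappa r+\int_0^\infty e^{2(1-\gamma\cosh\kappa)s}U(\kappa,s)\,ds .
$$
Both terms of $A$ are analytic in the rectangle. The integral is bounded there, whereas the sum diverges as $\kappa\uparrow\kappa_0$. Hence $A$ is not identically zero, and its zero at the origin has finite order.

Taking $\kappa=it^{-1/2}$ gives $\sum_{r\ge1}|c_r|\ge t^{-C}e^{-2gt}$ for large $t$. Since $|c_r|\le C(1+t)\theta^r$ by (3.8), some $1\le r\le Ct$ has $|c_r|\gtrsim e^{-2gt}$. For this $r$, take $F=N^{-1}\sum_j\sigma_j\sigma_{j+r}$. Up to a negligible error, $\bar\nu_t(F)-\pi(F)=c_r+\bar m^2$, and $\bar m^2\le Ce^{-4gt}$. Thus (3.7) holds with $\rho=2g$, and the lower bounds are proved.

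## 4. Time Evolution of Relative Entropy

Let $\rho=\min(\rho_m,2g)$ for the ordered start and $\rho=g$ for an arbitrary start. Put $T=\log N/2\rho$, and let $\mu_t$ be the law of the dynamics (3.1).

### 4.1 Reduction to short rings

Divide the ring into arcs with lengths in $[\ell,2\ell]$. Let $S_r$ be the set left after removing $r$ sites from each end of every arc, and put $S=S_{2L}$. Close each arc into a short ring, and let $\Pi$ be the product of their Gibbs distributions. A superscript $S$ denotes the marginal on $S$. We shall prove, for every such division, that
$$
H(\mu_t^S|\Pi^S)\lesssim1\qquad(T\le t\le T+1). \tag{4.1}
$$

Let us first derive the upper bounds from (4.1). Write $f=\mu_t/\tilde\pi$ and $H(t)=H(\mu_t|\tilde\pi)$. Stationarity and the inequality $u\log(v/u)\le v-u-(\sqrt v-\sqrt u)^2$ give
$$
\dot H\le-cI,\qquad I=\tilde\pi\Big[\sum_j(\nabla_j\sqrt f)^2+N|m|(\nabla_\varepsilon\sqrt f)^2\Big].
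$$
Here we used that the factors $1\mp\delta\varepsilon\sigma_j$ of a flip and its reverse average to one, and that $k\ge\delta g|m|$ in all three types.

The transfer matrix gives $|\log(\pi^S/\Pi^S)|\le CN\theta^{4L}\le1$. Given the spins in $S$, the measure $\pi$ is a product over the gaps. The chain rule, (C) and convexity of the Dirichlet form then show that
$$
H(t)\le\log2+H(\mu_t^S|\pi^S)+C\sum_{j\notin S}\tilde\pi[(\nabla_j\sqrt f)^2].
$$
Average this over all rotations of the division. A given site lies outside $S$ for at most a fraction $4/L$ of them. Hence $H\le\tilde O(1)-(C/L)\dot H$ on $[T,T+1]$. Since $H(T)\le CN$, it follows that $H(T+1)\lesssim1$.

Furthermore, $H\le CI$. This follows from the logarithmic Sobolev inequality for the product measure $\tilde\pi$, because a flip of $\varepsilon$ at $m=0$ can be replaced by successive flips of $\sigma_1$, $\varepsilon$ and $\sigma_1$. Thus $H$ decays exponentially, and $H(T+C\log\log N)\to0$. Pinsker's inequality gives the upper bounds of the Theorem.

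To prepare for (4.1), run the short rings from $x$ with the same clocks and the same path $\varepsilon(\cdot)$ as the long ring. Call their configuration $\eta_t$. By (B), $\eta_t=\sigma_t$ on $S_L$ w.h.p. Every reference measure $q$ below has $\log(1/\min q)\lesssim N$, so exchanging $\sigma$ and $\eta$ on $S_L$ changes relative entropies negligibly.

Compare the true law of the clocks and $\varepsilon(\cdot)$ on $[0,t]$ with the law in which $\varepsilon$ flips independently of the clocks, at deterministic rates $\bar\lambda(s,\varepsilon)>0$. The relative entropy is
$$
\mathcal H_t=\mathbb E\int_0^t\Big(\lambda\log\frac\lambda{\bar\lambda}-\lambda+\bar\lambda\Big)ds\le\mathbb E\int_0^t\frac{(\lambda-\bar\lambda)^2}{\bar\lambda}\,ds .
$$
Under the second law, given $\varepsilon(\cdot)$, the short rings are independent with laws $\nu^i=\nu_t^{\delta\varepsilon}$. By the chain rule and (2.2), any product $q=\bigotimes_iq^i$, which may depend on $\varepsilon(\cdot)$, satisfies
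$$
\mathbb E\,H\big(\mathbb P(\eta_t\in\cdot\mid\varepsilon(\cdot))\,\big|\,q\big)\le(1+\vartheta^{-1})\mathcal H_t+\vartheta^{-1}\,\mathbb E\sum_i\log\nu^i[(\nu^i/q^i)^\vartheta]. \tag{4.2}
$$

Finally, for the ordered start, (B) and translation invariance show that $\nu_t^{\bar h}(m)$ on a short ring differs negligibly from $\bar m(t)$. For either kind of start, Lemma 2 therefore gives
$$
\|\nu_t^h-\pi_n\|_2\lesssim N^{-1/2}\qquad(T\le t\le T+1) \tag{4.3}
$$
whenever $\max|Y|\lesssim N^{-1/2}$.

### 4.2 The SH$_1$ and SH$_2$ types

Choose
$$
\bar\lambda=1+\tfrac N2\big(k(\bar a)+\delta g\varepsilon\bar m\big)\ge1+cN\min(t,1).
$$
By Lemma 1 and (3.2), $|\lambda-\bar\lambda|\lesssim N^{1/2}$ w.h.p. Hence $\mathcal H_{T+1}\lesssim1$.

Apply (4.2) with $q=\Pi$ and $\vartheta=1$. Each summand is $\log(1+\|\nu^i-\pi_n\|_2^2)$. By (4.3), this is $\tilde O(1/N)$ w.h.p., and it is always at most $C\ell$. Convexity of the relative entropy now proves (4.1).

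### 4.3 The TCV type

After $t_*$, the rate $\lambda$ fluctuates by as much as its mean, so the preceding comparison is useful only for a short time. We continue from there by keeping $m$ in the state. Choose $y_0=N^{-1/2}(\log N)^C$ so that $|Y|\le y_0/2$ w.h.p., and put
$$
t_0=t_*+\ell^7y_0,\qquad s=s(t)=\min(t-t_*,1)\quad(t\ge t_0).
$$

**Reference measure.** On a short ring, write $\nu_t=\nu_t^{\bar h}=\nu_{t-s}e^{sG}$. We claim that
$$
\nu_t(\sigma^j)\ge cs\ell^{-2}\,\nu_t(\sigma)\quad\text{for all }\sigma,j. \tag{4.4}
$$
Write $e^{sG}$ as a Poisson mixture, with mean $2\ell s$, of powers of the stochastic matrix $1+G/2\ell$. Every entry of $e^{sG}$ is at least $(cs)^{2\ell}$. Powers above $\ell^2$ contribute at most $e^{-\ell^2}$, which is less than half of that. Appending a flip of spin $j$ to any other term multiplies its weight by at least $gs/2(\ell^2+1)$. This proves (4.4).

By (4.4), if a signed measure is bounded in absolute value by $\nu_t$, then its images under $G$ and $B$ are bounded by $(C\ell^3/s)\nu_t$. For $|y|\le y_0$, it follows that
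$$
q_{t,y}=\nu_te^{yB}
$$
is a probability measure lying between $\nu_t/2$ and $2\nu_t$.

**Entropy of a partial state.** We track $Y$ by a counter $y_t$ on the grid $N^{-4}\mathbb Z\cap[-y_0,y_0]$. It starts at time $t_0$ from the grid point nearest to $Y(t_0)$. It moves by $N^{-4}\varepsilon$ at the rate $\delta N^4$, and moves that leave the grid are suppressed. W.h.p. it stays within $1/N$ of $Y$, and so never reaches the ends.

For $L\le r\le2L$, let $Z_r=(\sigma|_{S_r},m,\varepsilon,y)$, with law $\mu(z)$. Let $q(z)$ be the product over the arcs of the $S_r$-marginals of $q_{t,y}$. It does not depend on $m$ or $\varepsilon$. Define
$$
H_r(t)=\sum_z\mu(z)\log\frac{\mu(z)}{q(z)} .
$$
Up to $O(\log N)$, this is the mean relative entropy, with respect to $q$, of the spins in $S_r$ given $(m,\varepsilon,y)$. We always have $H_r\lesssim N$.

**Initial value.** Take $\bar\lambda=1$. By (3.6) and $\lambda\le N$, we have $\mathcal H_{t_0}\lesssim1$. Apply (4.2) at $t_0$ with $q^i=q_{t_0,y}$ and $\vartheta^{-1}=\max_i\log(1/\min q^i)\lesssim1$.

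For $0<u\le e^{1/\vartheta}$, one has $u^\vartheta\le1+C\max(0,1-1/u)$. Each summand in (4.2) is therefore at most $C\|\nu^i-q^i\|_1$. By (2.5) and (3.6), this is $\tilde O(1/N)$ w.h.p. Since $y_{t_0}$ is a function of $\varepsilon(\cdot)$, convexity bounds the mean relative entropy of $\sigma|_{S_r}$ given $y$ by $\tilde O(1)$. Adding variables to the state only increases its Shannon entropy, so
$$
H_r(t_0)\lesssim1. \tag{4.5}
$$

**Time derivative.** Let $L<r\le2L$. The law of $Z_r$ obeys a master equation whose rates $\hat w(z,z')$ are the conditional expectations of the true rates. We compare these with the following rates $\bar w(z,z')$.

1. A spin $j\in S_r$ flips, changing $m$ accordingly, at the rate $w_j^q(1-\delta\varepsilon\sigma_j)$. Here $w_j^q$ is the expectation of $w_j$ under $q_{t,y}$ given the spins in $S_r$.
2. The variable $m$ alone moves by $\pm2/N$ at the rate $(1\pm\delta\varepsilon)\bar\nu_t(W_\pm)$, where $W_\pm=\sum_{j\notin S_r,\ \sigma_j=\mp1}w_j$.
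3. The variables $\varepsilon$ and $y$ move at their true rates, which are functions of $Z_r$.

Let $\mathcal A$ be the generator with these rates, with $m$ allowed to range over its whole infinite lattice. In the derivative of $H_r$, apply
$$
\hat w\log u\le\bar w(u-1)+(\hat w-\bar w)^2/\bar w
$$
to each transition, where $u$ is the ratio of the values of $\mu/q$ at $z'$ and $z$. Transitions with $\bar w=0$ also have $\hat w=0$ and are omitted. We obtain
$$
\dot H_r\le\mathbb E\sum_{z'}\frac{(\hat w-\bar w)^2}{\bar w}+\mathbb E\,\frac{q\mathcal A-\partial_tq}{q}. \tag{4.6}
$$

Consider the first term. In case 1, the rates differ only at the end sites of $S_r$, through the conditional law of the neighbor outside $S_r$. By Pinsker's inequality, each such site costs at most a constant times the relative entropy of that conditional law. Since $q$ is a product over the arcs, superadditivity and the chain rule bound the total by $C(H_{r-1}-H_r)$.

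In case 2, Lemma 1 gives $|W_\pm-\bar\nu_t(W_\pm)|\lesssim N^{1/2}$ w.h.p. Under $\bar\nu_t$, each spin takes each value with probability at least $cs$, so $\bar\nu_t(W_\pm)\gtrsim Ns$. The cost is $\tilde O(1/s)$. Case 3 costs nothing.

Consider next the second term of (4.6). On each arc, case 1 contributes the marginal of $q_{t,y}(G+\delta\varepsilon B)$. Case 2 contributes zero, because its rates and $q$ do not depend on $m$. The flips of $\varepsilon$ contribute $-\delta gN\varepsilon m\,q$. The counter contributes $-\delta\varepsilon\,\partial_yq+O(q)$, since $|\partial_y^2q|\le N^3q$. Its end points add at most $CN^4q$, with negligible probability.

Because $\partial_yq_{t,y}=q_{t,y}B$, the terms containing $\delta\varepsilon B$ cancel. Also, $\partial_tq_{t,y}=\nu_tGe^{yB}$. Thus
$$
\mathbb E\,\frac{q\mathcal A-\partial_tq}{q}=\mathbb E\sum_i\zeta_i-\delta gN\,\mathbb E[\varepsilon m]+O(1),
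$$
where $\zeta_i$ is the ratio of the $S_r$-marginals of $\nu_t(e^{yB}G-Ge^{yB})$ and $q_{t,y}$ on arc $i$. Conservation of mass, the operator norms of $G$ and $B$, and (4.4) give, respectively,
$$
q_{t,y}(\zeta_i)=0,\qquad q_{t,y}(|\zeta_i|)\le Cy_0\ell^2,\qquad|\zeta_i|\le Cy_0\ell^6/s^2 .
$$
Hence $q_{t,y}(\zeta_i^2)\lesssim1/Ns^2$, and $Ls|\zeta_i|\le1$ by the choice of $t_0$. Apply (D) conditionally on $(m,\varepsilon,y)$, with $\vartheta=Ls$, and use $e^u\le1+u+u^2$ for $|u|\le1$. This gives
$$
\mathbb E\sum_i\zeta_i\le\frac{H_r}{Ls}+\tilde O(1/s).
$$

**Solution of the hierarchy.** Collecting the terms, we have
$$
\dot H_r\le C(H_{r-1}-H_r)+\frac{H_r}{Ls}-\delta gN\,\mathbb E[\varepsilon m]+\tilde O(1/s).
$$
Put $V(t)=\delta gN\int_{t_0}^t\mathbb E[\varepsilon m]\,dt'$ and $\Lambda(t)=\int_{t_0}^tdt'/s(t')$. Then $|V|\lesssim1$ by (3.5), and $\Lambda\le C\log N\le L$. For a suitable constant $C'$, the functions
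$$
v_r=e^{-\Lambda/L}(H_r+V)-(\log N)^{C'}\Lambda
$$
satisfy $\dot v_r\le C(v_{r-1}-v_r)$. We also have $v_L\lesssim N$, and $v_r(t_0)\lesssim1$ by (4.5). Iterating the differential inequality gives
$$
v_{2L}(t)\lesssim1+N\,\mathbb P\big({\rm Poisson}(Ct)\ge L\big)\lesssim1 .
$$
Therefore $H_{2L}(t)\lesssim1$.

For $T\le t\le T+1$, (4.3) with $h=\bar h$ gives $\|q_{t,y}-\pi_n\|_2\lesssim N^{-1/2}$ for all $|y|\le y_0$. Apply (2.2) with $\vartheta=1$, conditionally on $(m,\varepsilon,y)$, to change the reference measure from $q$ to $\Pi^S$. The extra term is $\tilde O(1)$, and convexity proves (4.1). This completes the proof of the Theorem. ∎

## 5. Summary and Discussion

We have proved a cutoff for the three irreversible Glauber dynamics of [4] and computed its location. Since $\sqrt{1-\gamma^2}/g=e^{2\beta J}$, the ratio of the reversible mixing time to the irreversible one has the following limits as $N\to\infty$.

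| Initial state | SH$_1$ | SH$_2$ | TCV |
|---|---|---|---|
| ordered | $1+\delta^2$ | $\min(1+\delta e^{2\beta J},\,2)$ | $2$ |
| worst | $1$ | $1$ | $1$ |

The rates found by Sakai and Hukushima thus govern the burn-in of their simulations, but only until the gain reaches $2$. The SH$_2$ type reaches it at $\delta=e^{-2\beta J}$, and the TCV type has it for every $\delta>0$. At $\delta=1$ the three types have the same burn-in at leading order, although their magnetizations relax very differently.

The magnetization can therefore be a misleading test of convergence. In the TCV type, it falls from $1$ to $\tilde O(N^{-1/2})$ by time $1/\delta g$. The total variation distance nevertheless stays near one until about $\log N/4g$, because the spatial correlations have not yet formed.

Our constants depend on $\gamma$ and $\delta$, so the Theorem does not cover correlation lengths that grow with $N$. We also do not claim that the window $O(\log\log N)$ is optimal. In higher dimensions $m$ is no longer an eigenfunction of $G$, and the location of a cutoff there remains to be determined.

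## References

1. P. Diaconis, S. Holmes and R. M. Neal, Ann. Appl. Probab. **10** (2000) 726.
2. F. Chen, L. Lovász and I. Pak, Proc. 31st ACM Symposium on Theory of Computing (1999) 275.
3. K. S. Turitsyn, M. Chertkov and M. Vucelja, Physica D **240** (2011) 410.
4. Y. Sakai and K. Hukushima, *Dynamics of the one-dimensional Ising model without detailed balance condition*, arXiv:1301.4801.
5. R. J. Glauber, J. Math. Phys. **4** (1963) 294.
6. E. Lubetzky and A. Sly, *Cutoff for the Ising model on the lattice*, Invent. Math. **191** (2013) 719; arXiv:0909.4320.
7. E. Lubetzky and A. Sly, *Fast initial conditions for Glauber dynamics*, arXiv:1701.06042, Theorems 1 and 2.
8. J. Bierkens and G. Roberts, Ann. Appl. Probab. **27** (2017) 846; arXiv:1509.00302.
9. C. Andrieu and S. Livingstone, Ann. Statist. **49** (2021) 1958; arXiv:1906.06197.
10. P. Gagnon and F. Maire, *Theoretical guarantees for lifted samplers*, arXiv:2405.15952.
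11. A. Eberle and F. Lörler, *Relaxation times of non-reversible Markov processes*, arXiv:2607.10801.
12. A. Blanca and M. T. Rafid, *Mixing and cutoff for the systematic scan dynamics of the mean-field ferromagnetic Potts model*, arXiv:2607.09841.
13. H.-T. Yau, Lett. Math. Phys. **22** (1991) 63.
14. D. Lacker, Probab. Math. Phys. **4** (2023) 377.
15. F. Martinelli and E. Olivieri, Commun. Math. Phys. **161** (1994) 447 and 487.
16. L. Gross, Amer. J. Math. **97** (1975) 1061.
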